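# A Short Proof of the Facet Theorem for Nondegenerate Odd Closed Alternating Trails

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas associated an inequality with each odd closed alternating trail in the complete digraph on $n$ nodes. We give a short, self-contained proof that for $n\ge9$ this inequality defines a facet of both the traveling salesman polytope and the asymmetric assignment polytope, provided the trail is nondegenerate. A trail is degenerate if it has just one 2-cycle and its sources coincide with its sinks. This proviso is missing from Balas's 1987 theorem, and we show that it is necessary under his hypotheses. A supplement decides the remaining cases with $n\ge6$.

**Key words:** traveling salesman polytope, asymmetric assignments, facets, alternating trails.

## 1. Introduction

Consider the complete loopless digraph $G=(N,A)$ on $n$ nodes, and write $x(B)=\sum_{e\in B}x_e$ for $B\subseteq A$. An *assignment* is a 0-1 solution of the degree equations

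$$\sum_{j\ne i}x_{ij}=1,\qquad \sum_{j\ne i}x_{ji}=1\qquad(i\in N).\tag{1}$$

It is *asymmetric* if it has no 2-cycle, and a *tour* if it consists of one cycle. Let $P$ and $P^*$ be the convex hulls of the asymmetric assignments and of the tours, respectively.

Two distinct arcs *conflict* if they share a tail, share a head, or form a 2-cycle. An *odd closed alternating trail* (odd CAT) is a cyclic sequence $T$ of $t$ distinct arcs, with $t\ge5$ odd, in which two arcs conflict exactly when they are consecutive. Let $S$ be the set of its *sources* (tails of two arcs of $T$) and $D$ the set of its *sinks* (heads of two arcs of $T$). Let $C_1$ consist of the arcs outside $T$ with tail in $S$ and head in $D$. The inequality of $T$ is

$$x(T\cup C_1)\le (t-1)/2.\tag{2}$$

The main theorem of Balas [1987, Theorem 4.2] asserts that (2) defines a facet of $P^*$ if $n\ge10$ and $T$ meets between $8$ and $n-2$ nodes. This statement needs one correction. Take the arcs $(i,i+1),(i,i+2)$, $i\in\mathbb Z_6$, and replace $(0,1)$ by $(u,1),(u,v),(v,u),(0,u)$, where $u,v$ are new nodes. The result is an odd CAT of length 15 on eight nodes, with $S=D=\mathbb Z_6\cup\{u\}$. Its inequality is merely the sum of two subtour elimination inequalities,

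$$\sum_{i,j\in S,\ i\ne j}x_{ij}\le6\qquad\text{and}\qquad x_{uv}+x_{vu}\le1.$$

Call $T$ *degenerate* if, as here, $S=D$ and $T$ contains exactly one 2-cycle.

We prove that for $n\ge9$ every nondegenerate odd CAT gives a facet of $P^*$ and of $P$, however many nodes it meets. A degenerate one that misses a node never gives a facet of $P^*$. Thus we obtain every true instance of Balas's statement.

The proof cuts $N$ into blocks that behave like dominoes with ends marked 0 or 1, and forms tight tours by matching their ends. Section 2 introduces the blocks, and Section 3 proves the theorem. Neither uses an outside result. Section 4 is a supplement on small digraphs and degenerate trails, and Section 5 reviews earlier work.

## 2. Closed Alternating Trails and Their Blocks

No three arcs of $T$ conflict pairwise, so all indegrees and outdegrees in $T$ are at most 2. Each arc of $T$ therefore has exactly two of the following properties: its tail is in $S$; its head is in $D$; its reverse is in $T$.

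Let $W$ be the set of arcs in 2-cycles of $T$, and let $w$ be the number of these 2-cycles. They are node-disjoint, since two with a common node would produce a cycle of four conflicts. Counting conflicts gives

$$t=|S|+|D|+w.\tag{3}$$

Let $s_i$ and $d_i$ be the 0-1 indicators of $i\in S$ and $i\in D$, and put $\sigma_{ij}=s_i-d_j$. An arc $(i,j)$ is *level* if $s_i=d_j$, and this common value is its level. The arcs of $W$ are not level, and the arcs of level 1 form the set $(T\cup C_1)\setminus W$. Let $R$ be the set of nonlevel arcs outside $W$.

A *defect* of an asymmetric assignment is an arc of $R$ that it uses, or a 2-cycle of $T$ of which it uses neither arc.

**Proposition 2.1.** *Every asymmetric assignment satisfies (2). It is tight, i.e. gives equality, if and only if it has exactly one defect.*

*Proof.* Adding the outdegree equations of $S$ and the indegree equations of $D$ gives $|S|+|D|=2x(T\cup C_1)-x(W)+x(R)$. By (3),

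$$t-2x(T\cup C_1)=x(R)+w-x(W).\tag{4}$$

The right side counts the defects. The left side is odd, so both are at least 1. ∎

A *block* is either the node set of a 2-cycle of $T$, called a *pair*, or a single node of $G$ lying in no pair. To *orient* a pair is to choose one of its two arcs. Once the pairs are oriented, all blocks are directed paths.

A path from $i$ to $j$, possibly with $i=j$, *starts at level* $d_i$, *ends at level* $s_j$, and has *rise* $s_j-d_i$. It is *rising*, *falling* or *flat* according as its rise is $1$, $-1$ or $0$. Paths that are not flat are *sloped*. Joining two paths by an arc $e$ lowers their total rise by $\sigma_e$.

A pair $\{i,j\}$ has $d_j=1-s_i$ and $d_i=1-s_j$, so the possible blocks are as follows.

| Block | Rise | Contribution to (3) | Arcs of $T\setminus W$ leaving, minus those entering |
|---|---|---|---|
| node in both or neither of $S,D$ | $0$ | 2 or 0 | $0$ |
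| node or pair in $S\setminus D$ | $1$ | 1 or 3 | $2$ |
| node or pair in $D\setminus S$ | $-1$ | 1 or 3 | $-2$ |
| *free* pair $\{u,v\}$, with $u\in S\cap D$, $v\notin S\cup D$ | $1$ as $(v,u)$; $-1$ as $(u,v)$ | 3 | $0$ |

Let $r$ be the number of sloped blocks and $q$ the number of free pairs.

**Proposition 2.2.** *The blocks other than the free pairs have total rise 0, and $r$ and $q$ are odd. The trail is degenerate if and only if $r=1$.*

*Proof.* The last column sums to zero over all blocks. This gives the first assertion and shows that $r-q$ is even. The preceding column shows that $r\equiv t\pmod 2$. As $q$ is odd, $r=1$ means that one block is a free pair and all others are flat nodes. This is degeneracy. ∎

**Proposition 2.3.** *Node-disjoint paths of total rise 0, not all flat, can be linked into one cycle by level arcs. Both levels occur among the links of any such cycle.*

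*Proof.* Arrange the rising and falling paths alternately in a circle, and insert each flat path into a link of its own level. The two links at a sloped path always have different levels. ∎

Replacing every $s_i,d_i$ by $1-s_i,1-d_i$ exchanges the two levels, negates $\sigma$ and all rises, and exchanges the roles of the two nodes in a free pair. It preserves blocks and defects. The words "by symmetry" refer to this operation.

## 3. Facets of $P^*$ and $P$

**Theorem 3.1.** *If $n\ge9$ and $T$ is a nondegenerate odd CAT, then (2) defines a facet of $P^*$ and of $P$.*

*Proof.* Three blocks cover at most six nodes. We use the hypotheses only through their consequence

$$r\ge5,\quad\text{or}\quad r=3\text{ and two flat nodes }y,z\text{ have the same level}.\tag{5}$$

Fix a free pair $\{u,v\}$ with $u\in S\cap D$. The set $T\setminus W$ contains arcs $(b,u)$ and $(u,b')$, with $b\ne b'$. A tour containing $(b,v)$ and $(v,b')$ has at least two defects, so (2) defines proper faces of $P^*$ and $P$.

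Let $\alpha x=\alpha_0$ hold for all tight tours. It suffices to reduce this equation to $0=0$ by subtracting multiples of (1) and of the equality form of (2). The tight tours then span a hyperplane in the affine space (1), which contains both polytopes.

For each $i\ne u,v$, exactly one of $(i,u),(i,v)$ is level, and so is exactly one of $(u,i),(v,i)$. Using the two degree equations of each such $i$, we arrange that

$$\alpha_e=0\quad\text{for every level arc }e\text{ incident with }u\text{ or }v.\tag{6}$$

Call an orientation of the blocks other than $\{u,v\}$ *balanced* if exactly half of the $q-1$ free pairs among them rise. By Propositions 2.2 and 2.3, these blocks can then be linked by level arcs into a cycle on $N\setminus\{u,v\}$. Call any such cycle a *ring*.

**Step 1: the links of rings.** Take a ring, a link $e$ of level 0, and a link $(i,j)$ of level 1. Inserting $u$ into $(i,j)$ and $v$ into $e$ gives a tour whose only defect is the unused pair $\{u,v\}$. Inserting instead the path $(u,v)$ into $(i,j)$ gives a tour whose only defect is $(v,j)$. Comparing these tours and using (6), we get

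$$\alpha_e=-\alpha_{uv}-\alpha_{vj}.\tag{7}$$

Thus all level-0 links of a ring have a common coefficient $c$. Moreover, two rings have the same $c$ if some node is the head of a level-1 link in both. This is the case if they share an identically oriented falling block, so $c$ depends at most on the orientation.

One can pass between any two balanced orientations by repeatedly reversing either one nonfree pair or two free pairs of opposite rise. Each move disturbs at most one of the $(r-1)/2$ falling blocks, so $c$ is constant if $r\ge5$. If $r=3$, every balanced orientation has a ring with the link $(y,z)$. Then $c=\alpha_{yz}$ or $c=-\alpha_{uv}-\alpha_{vz}$, according to the level of this link, and again $c$ is constant.

Subtract $c$ times the outdegree equation of each node outside $S\cup\{v\}$, and add $c$ times the indegree equation of $v$. This makes $c=0$, preserves (6), and affects no arc of level 1. By symmetry we can do the same at level 1. Now $\alpha$ vanishes on all links of all rings.

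**Step 2: all level arcs.** Let $(i,j)$ be a level arc avoiding $u$ and $v$. Its ends lie in different blocks. Orient these so that $i$ is last in its block and $j$ is first in its block. If both are free pairs, they have opposite rises, so in every case the choice extends to a balanced orientation. Join the two blocks by $(i,j)$. If a sloped path remains, Proposition 2.3 gives a ring with the link $(i,j)$, and $\alpha_{ij}=0$.

Otherwise $r=3$, and the arc joins the falling block $X$ and the rising block $Y$ in one order or the other. By symmetry, let $y,z$ have level 0. Let $Z$ be a path through the flat nodes of level 0 other than $y$. Let $L$ be a path, possibly empty, through the flat nodes of level 1. Consider the tours

$$(y,v,u,X,Z,Y,L),\qquad (y,Z,v,u,X,Y,L),\qquad (y,Y,X,Z,v,u,L).$$

The only defect of each is the arc entering $y$. Their level arcs are already known to have coefficient 0, except those between $X$ and $Y$. The first two tours have the same nonlevel arcs, so the arc from $X$ to $Y$ has coefficient 0. If $L$ is nonempty, the first and third tours give the same conclusion for the arc from $Y$ to $X$. If $L$ is empty, that arc is a link of the ring $(X,Z,Y)$.

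**Step 3: the nonlevel arcs.** By (1) and (4), we may subtract multiples of

$$\sigma x=|S|-|D|\qquad\text{and}\qquad x(W)-x(R)=w-1.$$

Neither equation involves a level arc. Their coefficients on $(u,v),(v,u)$ are $1,-1$ and $1,1$, respectively. We can therefore arrange that $\alpha_{uv}=\alpha_{vu}=0$.

Let $e$ be any other arc of $W$, and take a balanced orientation containing it. Add $u$ and $v$ as one-node paths. Proposition 2.3 gives a tight tour. In the same system of paths, delete $e$ and add whichever of $(u,v),(v,u)$ has the same value of $\sigma$. The total rise is still 0, so Proposition 2.3 gives another tour, whose only defect is the pair of $e$. The nonlevel arcs of the two tours differ only by this exchange, so $\alpha_e=0$. Thus $\alpha$ vanishes on $W$, and inserting $u$ and $v$ separately into a ring shows that $\alpha_0=0$.

Finally, let $e=(i,j)\in R$, where by symmetry $\sigma_e=1$. Orient the blocks of $i$ and $j$ so that $i$ is last and $j$ is first. Neither block falls. Since $(q+1)/2\ge\min(q,2)$, we can orient the remaining pairs so that exactly $(q+1)/2$ of all $q$ free pairs rise. The total rise is then 1, and some block falls because $r\ge3$. Joining along $e$ makes the total rise 0 and leaves that block intact. Proposition 2.3 gives a tour whose only defect is $e$. Hence $\alpha_e=\alpha_0=0$. ∎

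**Proposition 3.2.** *Let $T$ be degenerate and miss $m\ge1$ nodes. Then (2) does not define a facet of $P^*$. If $m\le2$, it does not define a facet of $P$ either.*

*Proof.* Take $u,v,b,b'$ as above. Now both $(b,v)$ and $(b',v)$ lie in $R$. A tight asymmetric assignment using one of them must use $(v,u)$, and all its other arcs must be level. The $m$ nodes outside $T$ then have their successors among themselves. This is impossible in a tour, and impossible in an asymmetric assignment if $m\le2$. The face therefore satisfies $x_{bv}=x_{b'v}=0$, so it is strictly contained in the proper face $x_{bv}=0$. ∎

Together, these two results give the corrected form of Balas's theorem.

**Corollary 3.3.** *Let $n\ge10$, and let the odd CAT $T$ meet between $8$ and $n-2$ nodes. Then (2) defines a facet of $P^*$ if and only if $T$ is nondegenerate.*

## 4. Small Digraphs and Degenerate Trails

Balas [1987, Theorem 4.1] also asserts that every odd CAT gives a facet of $P$ when $n\ge6$. This section finds the exact exceptions for both polytopes. Here only, we use two known facts (see Grötschel and Padberg [1985]):

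- **(A)** On $k\ge3$ nodes, the affine hull of the tours is the solution set of the degree equations and has dimension $k^2-3k+1$.
- **(B)** For $n\ge5$, the inequality $x_{ij}+x_{ji}\le1$ defines a facet of $P^*$, and hence by (A) of $P$.

**Proposition 4.1.** *Let $n\ge6$ and let $T$ be nondegenerate. Then (2) defines a facet of both $P^*$ and $P$, unless $n=6$ and $q=3$, when it defines a facet of neither.*

*Proof.* We may assume that (5) fails. Then $r=3$, and each level has at most one flat node.

In fact level 1 has none. Two of the four arcs of $T$ at such a node would join it to the same sloped block. If that block were a node or a free pair, these arcs would form a 2-cycle through the flat node. If it were a nonfree pair, they would form a cycle of four conflicts with the arcs of the pair. Both are impossible. So there is at most one flat node $z$, and it has level 0.

Suppose $n=6$ and $q=3$. A tight asymmetric assignment is determined by its arc in $R$ (12 choices), or else by its unused pair and the choice of which other pair rises (6 choices). By (A), a facet needs at least 19 points, so the face is not a facet.

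In the other cases, only Steps 1 and 2 need attention. For Step 1, first let $q=1$. Inserting $(v,u)$ in place of $(u,v)$ turns (7) into $\alpha_e=-\alpha_{iv}-\alpha_{vu}$, so a common rising block also forces equal values of $c$. Each move now changes just one of the two sloped blocks of a ring. Hence $c$ is constant, and the same holds at level 1 by symmetry.

Next let $q=3$ and $n=7$. Write the pairs as $\{u_k,v_k\}$ with $u_k\in S$ and $v_1=v$. Step 1 works at level 1, since $z$ is the head of a level-0 link in every ring. Every arc of level 1 meets $u$ or is a link, so we may take its coefficient to be 0. Let $c,c'$ be the level-0 values of the two rings $(u_2,v_2,z,v_3,u_3)$ and $(u_3,v_3,z,v_2,u_2)$. Summing over the tight tours

$$(u_1,v_1,v_3,z,v_2,u_2,u_3),\quad (u_2,v_2,v_1,z,v_3,u_3,u_1),\quad (u_3,v_3,z,v_2,v_1,u_1,u_2)$$

gives $3\alpha_0=\alpha(W)+c+4c'$. Their reversals give $3\alpha_0=\alpha(W)+4c+c'$. Hence $c=c'$.

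In Step 2, an arc fails to be a link only if $z$ exists and the arc, say $e$, goes from $X$ to $Y$. As $n\ge6$, one of $X,Y$ is a pair. Exchange its arc for an arc of $\{u,v\}$ as in Step 3, join along $e$, and apply Proposition 2.3 to all the paths except $z$. Inserting $z$ either into $e$ or into the link at $v$ gives a tight tour. Apart from $e$, these two tours differ only in level arcs incident with $z$ or $v$. Hence $\alpha_e=0$. ∎

**Proposition 4.2.** *Let $n\ge6$, and let $T$ be degenerate and miss $m$ nodes. Then (2) defines a facet of $P^*$ if and only if $m=0$, and of $P$ if and only if $m\notin\{1,2\}$.*

*Proof.* If $m=0$, then $R\cup W$ is the set of arcs at $v$, so $x(R)=2-x(W)$. By (4), the inequality is equivalent to $x_{uv}+x_{vu}\le1$, and (B) applies.

By Proposition 3.2, it remains to treat $P$ with $m\ge3$. Note that $|S|\ge5$, since $b$ has four distinct neighbors in $T$, all in $S$. Let $\alpha x=\alpha_0$ hold for all tight asymmetric assignments. The union of any tour on $S$ with any tour on $N\setminus S$ is tight. Applying (A) to each part, we can make $\alpha$ vanish on all level arcs, and then $\alpha_0=0$.

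As in Step 3, make $\alpha_{uv}=\alpha_{vu}=0$, and for $e\in R$ orient the pair and join along $e$ to obtain total rise 0. If a sloped path remains, apply Proposition 2.3. Otherwise link the paths of each level into a separate cycle; both cycles have at least three nodes. In either case $e$ is the only defect, so $\alpha_e=0$. ∎

## 5. Relation to Earlier Work

The inequalities, and the facet theorem apart from the corrections above, are due to Balas [1987]. Identity (3) is his Proposition 2.3, and our Proposition 2.1 is the slack form of his Chvátal rank 1 derivation. His facet proof uses the same standard indirect method as ours. It compares tours under several triple interchanges involving two nodes outside $T$. It asserts, without a general construction, that tight tours exist through prescribed arcs in a prescribed order. In the proof above, the free pair takes the place of the two outside nodes, and Proposition 2.3 supplies the tours.

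The journal version is Balas [1989]. As I recall, later accounts such as Fischetti, Lodi and Toth [2002] quote it as proving the facet property apart from two cases with $n\le6$. I therefore claim no priority for removing the size restrictions. I have not consulted that version, and the corrections made here refer to the definitions and statements of the 1987 report.

Fischetti [1991] treats comb inequalities, which overlap with (2). Balas and Fischetti [1993] introduce the broader class of source-destination inequalities, and the idea of describing (2) by sources, sinks and teeth should be credited to them. Their method reduces the facet question to primitive inequalities, which are then lifted by replacing nodes with cliques. Balas and Fischetti [1997] give conditions for transferring a facet from the monotone polytope to $P^*$, a route that first requires a facet proof for the monotone polytope. My account of these three papers rests on abstracts and recollection. The proof of Theorem 3.1 needs no lifting theorem, no monotone polytope, no induction on the trail or the digraph, and no dimension formula.

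Two of its devices are familiar. Proposition 2.3 is Euler's circuit theorem for a digraph with two vertices. Normalizing the coefficients at a node and then deleting that node is in the spirit of the Hamiltonian path approach of Queyranne and Wang [1995]. Here the normalization is shared between the two nodes of a free pair, which is what makes the single comparison (7) effective.

## 6. Conclusion

Whether a tour is tight for an odd CAT inequality depends only on the sources, sinks and 2-cycles of the trail. Reading these as blocks with two-valued ends gives a direct facet proof for all nondegenerate trails when $n\ge9$. With the supplement in Section 4, it decides the facet question for both $P$ and $P^*$ for every odd CAT when $n\ge6$.
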